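# Approximation of Tensors of Any Fixed Rank from Point Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bachmayr, Dahmen, DeVore and Grasedyck asked how accurately a function of low tensor rank on $\Omega=[0,1]^d$ can be recovered from $N$ deterministic point queries. For rank one, with factors in $W^r_\infty[0,1]$, they obtained the uniform error $O(N^{-r})$ by an adaptive algorithm. This paper establishes the same optimal rate for every fixed rank in the canonical, Tucker, tensor train and hierarchical formats, under a bound on the mixed derivatives of order $r$. No adaptivity is needed: the queries are the first $N$ terms of one explicit sequence which depends only on $d$. Errors in the data and deviations from low rank are amplified at most by a constant times a fixed power of the inverse Ackermann function of $N$, and for $d\ge2$ a factor of this kind is unavoidable. From exact data, an approximation in the Tucker format with the optimal rate can be found by solving a number of linear programs that is polynomial in $N$. Constants and exponents depend on $d$, $r$ and the rank, and no tractability in $d$ is claimed.

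**Key words and phrases:** query algorithms, low rank tensors, digital nets, sampling inequalities, rate of approximation

**AMS Subject Classification:** 41A25, 41A63, 65D15

## 1 Introduction

Numerical methods for functions of many variables often assume that the target is close to a tensor of low rank [10]. In [2], Bachmayr, Dahmen, DeVore and Grasedyck asked what this assumption is worth when the function is accessible only through deterministic point queries, and they treated rank one. We determine the optimal order of the error for every fixed rank.

Throughout, $d\ge2$, $\Omega:=[0,1]^d$, and $r,k$ are positive integers. We write $\|f\|$ for the supremum norm and $\|f\|_P$ for the supremum of $|f|$ on a set $P$. In any number of variables we put
$$\|f\|_{(r)}:=\max\{\|D^\nu f\|_{L_\infty}:\ \nu_i\in\{0,r\}\text{ for all } i\}.$$
The functions of Tucker rank at most $k$ form the set
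$$\mathcal T^r_k:=\bigcup\{U_1\otimes\dots\otimes U_d:\ U_i\subset W^r_\infty[0,1],\ \dim U_i\le k\}.$$
It contains the functions of canonical or hierarchical rank at most $k$, and of tensor train rank at most $\sqrt k$, with factors in $W^r_\infty$. The class $\mathcal F^r(M)$ studied in [2] consists of the products $u_1(x_1)\cdots u_d(x_d)$ with $\|u_i\|\le1$ and $\|u_i^{(r)}\|_{L_\infty}\le M$. We denote by $\mathcal F^r_k(M)$ the set of sums of $k$ such products. Its elements lie in $\mathcal T^r_k$ and satisfy $\|f\|_{(r)}\le k\max\{1,M\}^d$.

Without any rank assumption, sparse grids with $N$ points recover functions with bounded mixed derivatives with error $O(N^{-r}(\log N)^{(r+1)(d-1)})$, see [3]. On the somewhat larger periodic Hölder–Zygmund classes this order is sharp [11]. The logarithm was removed for $\mathcal F^r(M)$ in [2], by searching for a point where $f\neq0$ and then sampling the coordinate lines through it. The dependence on $d$ for this class was classified by Novak and Rudolf [13] and by Krieg and Rudolf [12]. These arguments use that a product vanishes only where one of its factors does, which has no counterpart for sums. Cross approximation [14] handles higher rank once good pivots are available, but it has no worst case guarantee for finding them. For $k\ge2$ we know of no published deterministic bound better than that for sparse grids.

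Our main result is the construction of a sequence $\hat x_1,\hat x_2,\dots$ in $\Omega$, depending only on $d$, such that for all $k,r,N$ and $f\in\mathcal T^r_k$,
$$\|f\|\le C(d,k,r)\Big(\alpha(N)^{k^{d-1}}\max_{j\le N}|f(\hat x_j)|+N^{-r}\|f\|_{(r)}\Big).\tag{1.1}$$
Here $\alpha$ is the inverse Ackermann function, defined in §3; one has $\alpha(N)\le4$ for $N\le2^{2048}$. Applied to differences, (1.1) shows that every $f\in\mathcal F^r_k(M)$ is recovered with error $O(N^{-r})$ by a function from the same class. The recovery is non-adaptive and stable, which strengthens [2] already for $k=1$. In §6 we show how to compute an approximation of Tucker rank at most $k$. In §7 we show that the rate is optimal and that the factor involving $\alpha(N)$ cannot be replaced by a constant when $k\ge 2$. Our constants grow very rapidly with $d$ and $k$.

The proof splits $f$ into $q=k^{d-1}$ terms, each nearly constant on the cells of its own unknown anisotropic grid. The main task is to find $O(N)$ points which control all such sums at once. For a single anisotropic space this is Temlyakov's universal discretization problem [15, 16], which is solved by nets. Dai and Prymak [5] norm sums of spaces of piecewise constants, with at most $N$ cells each, by $O(N^{1+\theta})$ random points for any $\theta>0$. We build on Faure's nets [9] and on digit interlacing [7]. The recursions that produce $\alpha$ are modeled on those for range queries [1] and superconcentrators [8].

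Unless stated otherwise, $C$ denotes constants which depend only on $d,r,k,q$.

## 2 Splitting a function of low rank

The terms in a representation of $f$ can be much larger than $f$. We first find a representation in which this happens for neither of our two norms.

**Lemma 2.1** *Each $f\in\mathcal T^r_k$ is a sum of $q=k^{d-1}$ functions $f_a\in\mathcal T^r_1$ with $\|f_a\|\le\sqrt q\,\|f\|$ and $\|f_a\|_{(r)}\le\sqrt q\,\|f\|_{(r)}$.*

**Proof:** Let $f\in U_1\otimes\dots\otimes U_d$. By John's theorem, each of the norms $\|\cdot\|$ and $\|\cdot\|_{(r)}$ on $U_i$ is within a factor $\sqrt k$ of a Euclidean norm. Choose a basis of $U_i$ that is orthogonal for both Euclidean norms. Its coordinate projections $\pi_{i,a}$ have rank one, sum to the identity, and have norm at most $\sqrt k$ for both $\|\cdot\|$ and $\|\cdot\|_{(r)}$.

The same bounds hold when $\pi_{i,a}$ acts on the $i$-th variable of an element of $U_1\otimes\dots\otimes U_d$. Indeed, differentiating in the other variables and then fixing them leaves an element of $U_i$. The functions $\pi_{1,a_1}\cdots\pi_{d-1,a_{d-1}}f$ therefore have the required properties. ∎

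We fix a prime $p\ge d$. A *shape* is a vector $s\in\mathbb N_0^d$, and its size is $|s|:=s_1+\dots+s_d$. It stands for the grid with spacing $p^{-s_i}$ in the $i$-th direction.

**Lemma 2.2** *Let $f\in\mathcal T^r_1$, $n\in\mathbb N_0$ and $\theta>0$. There is a shape $s$ with $|s|\le n$ such that*
$$\sum_{i=1}^dp^{-s_i}\|\partial_if\|_{L_\infty}\le\theta\|f\|+C(\theta,d,r)\,p^{-rn}\|f\|_{(r)}.\tag{2.1}$$

**Proof:** Let $f=\prod_iu_i\ne0$ and $\lambda_i:=(\|u_i\|_{(r)}/\|u_i\|)^{1/r}\ge1$. We use the standard inequality
$$\|u'\|_{L_\infty}\le C\big(\tau^{-1}\|u\|+\tau^{r-1}\|u^{(r)}\|_{L_\infty}\big),\qquad0<\tau\le1,$$
see [6, Chapter 2]. With $\tau=1/\lambda_i$ it gives $\|\partial_if\|_{L_\infty}\le C\lambda_i\|f\|$. Put $\rho:=p^{-n}\prod_i\lambda_i$, so that $\rho^r\|f\|=p^{-rn}\|f\|_{(r)}$.

We choose real numbers $\sigma_i\ge0$ with sum $n$. If $\rho\le1$, we take $p^{\sigma_i}=\lambda_i\rho^{-1/d}$. If $\rho>1$, we take any such numbers with $p^{\sigma_i}\le\lambda_i$. In both cases $\lambda_ip^{-\sigma_i}\le\max\{\rho^{1/d},\rho\}$. For $s_i:=\lfloor\sigma_i\rfloor$, the left side of (2.1) is thus at most
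$$C\max\{\rho^{1/d},\rho\}\|f\|\le\big(\theta+C(\theta,d,r)\rho^r\big)\|f\|.\qquad∎$$

## 3 Nets and paths between cells

Let $X$ be the set of digit arrays $x=(x_{i,j})$, $1\le i\le d$, $j\ge0$, with entries in $\mathbb F_p=\{0,\dots,p-1\}$. The map $x\mapsto(\sum_jx_{i,j}p^{-j-1})_{i=1}^d$ sends $X$ onto $\Omega$. Through it we regard functions on $\Omega$ as functions on $X$.

A position $(i,j)$ lies *below* the shape $s$ if $j<s_i$. We write $x\sim_sy$ if $x$ and $y$ agree at all positions below $s$. The equivalence classes are the *$s$-cells*, and $V_s$ is the space of functions that are constant on them. For $|s|=|t|$ we define the gap $T(s,t):=\max_i(s_i-t_i)$. The componentwise maximum $s\vee t$ then satisfies
$$|s\vee t|\le|s|+d\,T(s,t).\tag{3.1}$$

If we select infinitely many positions in each coordinate and list them in increasing order, their digits form a copy of $X$. In particular, sorting the positions by $j$ modulo $g$ identifies $X$ with a product $X^g$ of $g$ *layers*. The relation $\sim_{gs}$ on $X$ becomes $\sim_s$ in every layer. On a product of copies of $X$, the symbols $\sim_s$ and $V_s$ always have this layerwise meaning. Rounding up shows that
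$$\text{if }|s|\le n,\text{ then }s\le g\tilde s\text{ for some shape }\tilde s\text{ of size }\lfloor n/g\rfloor+d.\tag{3.2}$$

For real $\nu\ge0$, Faure's net $Q_\nu\subset X$ has one point for each polynomial over $\mathbb F_p$ of degree less than $\lfloor\nu\rfloor$. The digit $x_{i,j}$ is the $j$-th Taylor coefficient of the polynomial at $i-1$. For $\nu<0$ we put $Q_\nu:=\emptyset$. These sets are nested, and $\#Q_\nu\le p^\nu$. By the Chinese remainder theorem, *$Q_\nu$ meets every $s$-cell with $|s|\le\nu$.*

A set with fewer than $p^n$ points cannot meet all cells of a shape of size $n$. The next lemma shows that every cell can nevertheless be joined to such a set through a cell of a different shape. It is essential that the sets do not depend on the two shapes.

**Lemma 3.1** *For $n,m\in\mathbb N_0$ there are sets $Z(n,m)\subset J(n,m)\subset X$, with $Q_n\subset J(n,m)$ and $Z(n,0)=J(n,0)=Q_n$, such that*
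$$\#J(n,m)\le C_0p^n,\qquad\#Z(n,m)\le C_0p^{n-m},\qquad C_0:=5dp^{3d+1},$$
*and the following holds. If $|s|=|t|=n$ and $T(s,t)\ge9m$, then for every $x\in X$ there are $y\in J(n,m)$ and $z\in Z(n,m)$ with $x\sim_sy\sim_tz$.*

**Proof:** The case $m=0$ is clear. Let $m\ge1$, $L:=8m+1$ and $\nu:=(n-n/L)/2$. Fix parameters $i\in\{1,\dots,d\}$, $o\in\{0,4m\}$ and $e\in\{0,1\}$.

In every coordinate, the first $o$ positions form an initial segment, and the remaining positions are cut into blocks of length $L$. The last position of each block is a *control* position. Given the control digits of a point, we call a block *marked* if it belongs to coordinate $i$ and its control digit is $e$. We color the other positions as follows.

- In an initial segment or an unmarked block, the colors alternate blue, red, blue, red, and so on.
- In a marked block, the first $2m$ positions are blue, the next $4m$ alternate in the same way, and the next $2m$ are red.

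Every complete block or initial segment has equally many positions of the two colors.

Consider the points whose control digits lie in $Q_{n/L+1}$, whose red digits lie in $Q_{\nu-m+d}$, and whose blue digits lie in $Q_{\nu+m+2d}$. There are at most $p^{n+3d+1}$ of them. Let $J(n,m)$ be the union of $Q_n$ and of these sets over the $4d$ choices of $(i,o,e)$. Define $Z(n,m)$ in the same way, but without $Q_n$ and with the blue digits in $Q_{\nu+2d}$. The inclusions and the cardinality bounds follow.

Now let $s,t,x$ be given. Choose $i$ with $s_i-t_i\ge9m$. Choose $o$ so that the remainder of $s_i-o$ modulo $L$ lies in $[2m,6m]$; one of the two values of $o$ achieves this. If the position $(i,t_i)$ lies in a block, then the control position of that block lies below $s$, because $t_i+8m<s_i$. In this case choose $e$ different from the digit of $x$ at that control position. Otherwise take $e=0$.

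The number of control positions below any shape of size $n$ lies in $[n/L-2d,\,n/L]$. We can therefore choose the control digits of $y$ in $Q_{n/L+1}$ so that they agree with $x$ below $s$ and the next control digit in coordinate $i$ is $e$. Then $(i,s_i)$ lies in a marked block, while $(i,t_i)$ does not.

Consequently, the number of blue positions minus the number of red positions lies in $[2m,2m+d]$ below $s$, and in $[0,d]$ below $t$. In both cases the sum of the two numbers is at most $2\nu+2d$. Hence there are at most $\nu-m+d$ red and at most $\nu+m+2d$ blue positions below $s$, and at most $\nu+2d$ blue positions below $t$.

The first two bounds allow us to complete $y$ to a point of $J(n,m)$ with $y\sim_sx$. The third allows us to change only the blue digits of $y$ and obtain $z\in Z(n,m)$ with $z\sim_ty$. ∎

We cannot afford to query $J(n,m)$ for all $m$. However, once one factor of $X^2$ lies in the small set $Z(n,m)$, we can afford many new values of $m$ in the other factor. To exploit this we use the Ackermann functions in the form given in [4, §21.4]:
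$$A_0(x):=x+1,\qquad A_{h+1}(x):=A_h^{\circ(x+1)}(x),\qquad\alpha(n):=\min\{h\ge1:A_h(1)\ge n\},$$
where $\circ$ denotes iteration. The value $A_h(x)$ is nondecreasing in $h$ and $x$. We have $A_1(x)=2x+1$, $A_2(x)=2^{x+1}(x+1)-1$ and $A_3(1)=2047$. Since $A_{h+1}(1)=A_h(A_h(1))$, we also have $\alpha(2n+1)\le\alpha(n)+1$. Thus replacing $n$ by $Cn+C$ changes $\alpha(n)$ by at most a constant factor.

Let $H(n,m):=(Z(n,m)\times Q_n)\cup(Q_n\times Z(n,m))$, so that $\#H(n,m)\le Cp^{2n-m}$.

**Lemma 3.2** *For each $n\in\mathbb N_0$ there is a set $G(n)\subset X^2$ with $\#G(n)\le Cp^{2n}$ and the following property. Let $|s|=|t|=n$, $m\in\mathbb N_0$, $T(s,t)\ge9m$ and $x\in X^2$. Then there are $y^0,\dots,y^K\in G(n)$, with $K\le2\alpha(n)+3$, such that $y^0\sim_sx$, $y^K\in H(n,m)$, and any two consecutive points are related by $\sim_s$ or by $\sim_t$.*

**Proof:** For $h,v\ge0$ we define a tree of height $h$ with root $v$, whose vertices are the integers in an interval $[v,\tau_h(v))$. For height $0$ it is a single vertex. For height $h+1$, we attach to the root $v+1$ trees of height $h$, which occupy consecutive intervals starting at $v+1$. Then
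$$\tau_0(v)=v+1,\qquad\tau_{h+1}(v)=\tau_h^{\circ(v+1)}(v+1),$$
so $\tau_h\ge A_h$ by induction. We use the tree with root $0$ and height $\alpha(n)+1$. Since $\tau_{\alpha(n)+1}(0)=\tau_{\alpha(n)}(1)\ge n$, it contains every integer $m\in[0,n/9]$. Each vertex $v$ has at most $v+1$ children, all larger than $v$.

Let $G(n)$ be the union of the sets $Z(n,v)\times J(n,v')$ and $J(n,v')\times Z(n,v)$, where $v$ is a vertex and $v'$ is either $0$ or a child of $v$. Then
$$\#G(n)\le2C_0^2\,p^{2n}\sum_{v\ge0}(v+2)p^{-v}\le Cp^{2n}.$$

Choose $y^0\in Q_n\times Q_n$ with $y^0\sim_sx$, and follow the branch from $0$ to $m$. Suppose that one component of the current point lies in $Z(n,v)$, and let $v'\le m$ be the next vertex. By Lemma 3.1, we can move the other component into $J(n,v')$ within its $s$-cell, and then into $Z(n,v')$ within its $t$-cell. Both new points belong to $G(n)$, and we continue with the roles of the components exchanged. When one component has reached $Z(n,m)$, we move the other into $Q_n$ within its $s$-cell. ∎

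## 4 Query points and the approximation

We define two families of subsets of $X$, both by recursion on the number $q$ of terms. The first is designed for sums of piecewise constants.

**The sets $W_q(n)$.** Put $W_1(n):=Q_n$. For $q\ge2$ let
$$u:=9qd,\qquad g:=2uq,\qquad g':=g-2u,\qquad\tilde n:=\lfloor n/g\rfloor+d.$$
Write $X=X^g$, and regard any $2u$ layers as $X^u\times X^u=X^2$. Let $W_q(n)$ be the union of the sets
$$G(u\tilde n)\times W_{q-1}(g'\tilde n),\tag{4.1}$$
$$H(u\tilde n,qdT)\times Q_{\tilde n}^{\,g'-q+1}\times W_{q-1}\big((q-1)(\tilde n+dT)\big),\qquad T=0,\dots,\tilde n,\tag{4.2}$$
and of their images under all permutations of the $g$ layers. The last factor occupies $g'$ layers in (4.1) and $q-1$ layers in (4.2). By induction on $q$, these sets have at most $Cp^{g\tilde n}$ and $Cp^{g\tilde n-dT}$ points, respectively. Hence $\#W_q(n)\le Cp^n$.

**The sets $P_q(n)$.** Put $P_1(n):=Q_n$, $D_1:=1$ and $D_q:=2^q(2D_{q-1}+1)$. For $q\ge2$, fix positive integers $\ell$ and $m$ with
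$$p^\ell\ge D_q^{q+1},\qquad qC_0\,p^{qd+d\ell-m}\le\tfrac12.\tag{4.3}$$
This time we write $X=X^q$ and put
$$\bar n:=\lfloor n/q\rfloor+d,\qquad n':=(q-1)\bar n+d\ell,\qquad n'':=q(\bar n+9dm).$$
Let $P_{q,0}(n):=W_q(n)$. For $j\ge1$, let $P_{q,j}(n):=Q_{dn}$ if $n'>n$, which happens only for $n\le C$. Otherwise let
$$P_{q,j}(n):=P_{q-1}(n'')\ \cup\ J(\bar n,m)^q\ \cup\ \bigcup\big(Z(\bar n,m)\times P_{q,j-1}(n')\big).\tag{4.4}$$
The last union runs over the $q$ choices of the layer that carries $Z(\bar n,m)$. Finally, put $P_q(n):=P_{q,j}(n)$ for the least $j\ge0$ with $D_q^j\ge\alpha(n)$.

There is a constant $c_q\ge1$, depending only on $q$ and $d$, such that $\#P_{q,j}(n)\le c_qp^n$ for all $j$ and $n$. Indeed, the initial cases and the first two sets in (4.4) have at most $Cp^n$ points. By (4.3) and induction on $j$, the last union has at most $qC_0p^{\bar n-m}c_qp^{n'}\le c_qp^n/2$ points. So $c_q=2C$ suffices. We put $c_1:=1$.

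**The queries.** List the sets $P_q(n)$, $q\ge1$, $n\ge0$, one after another in order of increasing $2^qc_qp^n$. The images of their points in $\Omega$ form the sequence $(\hat x_j)$. It depends only on $d$. Summing geometric series in $n$ and $q$ shows that
$$P_q(n)\text{ occurs among the first }2^{q+1}c_qp^n\text{ queries.}\tag{4.5}$$

**The approximation.** Let $\mathcal M\subset\mathcal T^r_k$ be any nonempty class on which $\|\cdot\|_{(r)}\le B$, where $B>0$. An example is $\mathcal F^r_k(M)$. Given data $y_1,\dots,y_N$, we take any $\tilde f_N\in\mathcal M$ with
$$\max_{j\le N}|\tilde f_N(\hat x_j)-y_j|\le\inf_{\varphi\in\mathcal M}\max_{j\le N}|\varphi(\hat x_j)-y_j|+BN^{-r-1}.\tag{4.6}$$

## 5 Error of approximation

**Theorem 5.1** *For all positive integers $k,r,N$, inequality (1.1) holds on $\mathcal T^r_k$. Moreover, let $\mathcal M$ and $B$ be as in §4, let $f$ be any bounded function on $\Omega$, and suppose that $|y_j-f(\hat x_j)|\le\delta$ for $j\le N$. Then, with $\kappa:=(2k)^{d-1}$,*
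$$\|f-\tilde f_N\|\le C(d,k,r)\Big(BN^{-r}+\alpha(N)^\kappa\big(\delta+\inf_{\varphi\in\mathcal M}\|f-\varphi\|\big)\Big).\tag{5.1}$$
*In particular, $\|f-\tilde f_N\|\le C(d,k,r)BN^{-r}$ for $f\in\mathcal M$ and exact data.*

We first treat sums of piecewise constants. We then allow the terms to vary within their cells, and show that this variation is amplified only by a constant.

### 5.1 Sums of piecewise constants

Let $\Sigma_q(n)$ be the set of all sums $f_1+\dots+f_q$ with $f_a\in V_{s^a}$ and $|s^a|\le n$.

**Remark 5.2** *Let $f=f_1+\dots+f_q$ on a product of layers, with $f_a\in V_{s^a}$. Choose $q$ disjoint groups of layers. Let $x_a$ be the part of a point $x$ in group $a$, and let $y_a\sim_{s^a}x_a$. Then*
$$|f(x)|\le2^q\max_a\|f(y_a,\cdot)\|,$$
*where $f(y_a,\cdot)$ is the function of the other layers obtained by fixing group $a$ at $y_a$.*

**Proof:** For $F\subset\{1,\dots,q\}$, let $x^F$ arise from $x$ by substituting $y_a$ for $x_a$ whenever $a\in F$. The value $f_a(x^F)$ does not depend on whether $a\in F$. Hence $\sum_F(-1)^{\#F}f(x^F)=0$, and we solve for the term $F=\emptyset$. ∎

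**Lemma 5.3** *For $f\in\Sigma_q(n)$ we have $\|f\|\le C\alpha(n)^{q-1}\|f\|_{W_q(n)}$.*

**Proof:** We use induction on $q$, the case $q=1$ being clear. Let $q\ge2$ and $E:=\alpha(n)^{q-1}\|f\|_{W_q(n)}$. By (3.2), we can write $f=\sum f_a$ on $X^g$ with $f_a\in V_{s^a}$ and $|s^a|=\tilde n$. Divide the layers into $q$ groups of $2u$ layers, and fix $x$.

For each $a$, choose some $b\ne a$ and put $T:=T(s^a,s^b)$. On group $a$, viewed as $X^2$, the two shapes become $us^a$ and $us^b$. Their size is $u\tilde n$ and their gap is $9qdT$. Lemma 3.2 gives a path $y^0,\dots,y^K$ in $G(u\tilde n)$ with
$$y^0\sim_{s^a}x_a,\qquad y^K\in H(u\tilde n,qdT),\qquad K\le C\alpha(n).$$
By Remark 5.2, it suffices to show for each $a$ that $\|f(y^0,\cdot)\|\le CE$.

In each difference $f(y^j,\cdot)-f(y^{j+1},\cdot)$, the contribution of $f_a$ or of $f_b$ cancels. The difference therefore belongs to $\Sigma_{q-1}(g'\tilde n)$. By (4.1) and the induction hypothesis, its norm is at most $CE/\alpha(n)$. Summing along the path gives
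$$\|f(y^0,\cdot)-f(y^K,\cdot)\|\le CE.$$

It remains to bound $f(y^K,\cdot)$, which is a function of $g'$ layers. As long as at least $q$ layers are free, Remark 5.2 allows us to fix one of them at a point of $Q_{\tilde n}$, at the cost of a factor $2^q$. Thus $\|f(y^K,\cdot)\|\le C\|\psi\|$, where $\psi$ is obtained by fixing all but $q-1$ layers in this way.

In $\psi$ we merge the terms $a$ and $b$ into one element of $V_{s^a\vee s^b}$. By (3.1), this shows that $\psi\in\Sigma_{q-1}((q-1)(\tilde n+dT))$. Now (4.2) and the induction hypothesis give $\|\psi\|\le CE$. ∎

Lemma 5.3 alone would leave a power of $\alpha(N)$ in front of $N^{-r}$. To remove it, we need a reduction whose loss depends on neither $n$ nor $m$.

**Lemma 5.4** *Let $f=f_1+\dots+f_q$ on $X^q$, where $f_a\in V_{s^a}$, $|s^a|=n$, and $T(s^a,s^b)\ge9m$ for all $a\ne b$. Let $Y_q$ consist of $J(n,m)^q$ and of all points with at least one layer in $Z(n,m)$. Then $\|f\|\le D_q\|f\|_{Y_q}$.*

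**Proof:** For $q=1$ we use $Q_n\subset J(n,m)$. Let $q\ge2$ and fix $x=(x_1,\dots,x_q)$. For each $a$, choose $b\ne a$. Lemma 3.1 gives $y_a\in J(n,m)$ and $z_a\in Z(n,m)$ with $x_a\sim_{s^a}y_a\sim_{s^b}z_a$.

The term $b$ cancels in $f(y_a,\cdot)-f(z_a,\cdot)$. Since $\{y_a,z_a\}\times Y_{q-1}\subset Y_q$, induction bounds this difference by $2D_{q-1}\|f\|_{Y_q}$. Also $\|f(z_a,\cdot)\|\le\|f\|_{Y_q}$. Remark 5.2 completes the proof. ∎

### 5.2 Sums of Lipschitz functions

Let $\mathbf 1:=(1,\dots,1)$. For a bounded function $f$ on $X$ we define
$$[f]_s:=\sup_{v\in\mathbb N_0}\ p^v\sup\{|f(x)-f(y)|:\ x\sim_{s+v\mathbf 1}y\},$$
$$\varepsilon_{q,n}(f):=\inf\Big\{\sum_{a=1}^q[f_a]_{s^a}:\ f=\sum_{a=1}^qf_a,\ |s^a|\le n\Big\}.$$
We shall use three properties of these quantities.

(i) The distance from $f$ to $V_s$ is at most $[f]_s$.

(ii) If $t\ge s+v\mathbf 1$ with $v\in\mathbb N_0$, then $[f]_t\le p^{-v}[f]_s$.

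(iii) If one layer of $X=X^q$ is fixed at $z$, and the other layers are identified with $X$, then $[f(z,\cdot)]_{(q-1)s}\le[f]_{qs}$.

The first two are immediate. For (iii), note that agreement on the fixed layer and on the first $(q-1)s_i+v$ remaining digits of coordinate $i$ implies agreement on its first $qs_i+v$ digits.

**Lemma 5.5** *Every bounded function $f$ on $X$ satisfies*
$$\|f\|\le C\alpha(n)^q\|f\|_{P_q(n)}+C\varepsilon_{q,n}(f).\tag{5.2}$$

**Proof:** For $q=1$ we have $\|f\|\le\|f\|_{Q_n}+\varepsilon_{1,n}(f)$. Let $q\ge2$, assume the lemma for $q-1$, and put $D:=D_q$. We claim that there is $C_1=C_1(q,d)\ge D+1$ such that, whenever $\beta\ge\alpha(n)$ and $j\ge0$,
$$\|f\|\le K_j\|f\|_{P_{q,j}(n)}+E_j\,\varepsilon_{q,n}(f),\tag{5.3}$$
where
$$K_j:=C_1D^j\beta^{q-1},\qquad E_j:=C_1\big(2+D^{-qj}\beta^{q-1}\big).$$
Taking $\beta=\alpha(n)$ and the least $j$ with $D^j\ge\beta$ then gives (5.2).

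We prove (5.3) by induction on $j$. For $j=0$ it follows from Lemma 5.3 and (i). Let $j\ge1$. If $n'>n$, it holds because $Q_{dn}$ meets every cell of shape $n\mathbf 1$. So assume $n'\le n$, and take any $\varepsilon>\varepsilon_{q,n}(f)$. By (3.2) and (ii), we can write
$$f=\sum_af_a,\qquad\sum_a[f_a]_{qs^a}\le\varepsilon,\qquad|s^a|=\bar n.$$

*Case 1: $T(s^a,s^b)<9m$ for some $a\ne b$.* We merge these two terms, using the shape $q(s^a\vee s^b)$. By (3.1) and (ii), $\varepsilon_{q-1,n''}(f)\le\varepsilon$. Since $P_{q-1}(n'')\subset P_{q,j}(n)$ and $n''\le n+C$, the lemma for $q-1$ gives
$$\|f\|\le C\beta^{q-1}\|f\|_{P_{q,j}(n)}+C\varepsilon.$$
This constant does not depend on $j$, so we may assume that it is at most $C_1$.

*Case 2: all gaps are at least $9m$.* We approximate each $f_a$ as in (i) and apply Lemma 5.4 with size $\bar n$. This gives
$$\|f\|\le D\|f\|_{Y_q}+(D+1)\varepsilon.\tag{5.4}$$
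The part $J(\bar n,m)^q$ of $Y_q$ is contained in $P_{q,j}(n)$. On the rest of $Y_q$, one layer equals some $z\in Z(\bar n,m)$. By (iii) and (ii), the shapes $(q-1)s^a+\ell\mathbf 1$ show that $\varepsilon_{q,n'}(f(z,\cdot))\le p^{-\ell}\varepsilon$. By (4.4) and the induction hypothesis,
$$\|f(z,\cdot)\|\le K_{j-1}\|f\|_{P_{q,j}(n)}+E_{j-1}p^{-\ell}\varepsilon.$$
We insert this in (5.4). We have $DK_{j-1}=K_j$, and by (4.3),
$$D+1+Dp^{-\ell}E_{j-1}\le C_1+D^{-q}E_{j-1}\le E_j.$$
In both cases we obtain (5.3) with $\varepsilon$ in place of $\varepsilon_{q,n}(f)$, which proves the claim. ∎

### 5.3 Proof of Theorem 5.1

A Lipschitz function $\varphi$ on $\Omega$ satisfies $[\varphi]_s\le\sum_ip^{-s_i}\|\partial_i\varphi\|_{L_\infty}$. Hence Lemmas 2.1 and 2.2 give, for $q=k^{d-1}$ and every $\theta>0$,
$$\varepsilon_{q,n}(f)\le\theta\|f\|+C(\theta,d,k,r)\,p^{-rn}\|f\|_{(r)},\qquad f\in\mathcal T^r_k.\tag{5.5}$$
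If $N<2^{q+1}c_q$, then (1.1) follows from $\|f\|\le\|f\|_{(r)}$. Otherwise, (4.5) provides $n$ with $p^n\ge N/C$ such that $P_q(n)$ occurs among the first $N$ queries. We insert (5.5) in (5.2), with $\theta$ so small that the term $C\theta\|f\|$ can be absorbed on the left. This proves (1.1).

Now let $\varphi\in\mathcal M$. The function $\varphi-\tilde f_N$ belongs to $\mathcal T^r_{2k}$, and $\|\varphi-\tilde f_N\|_{(r)}\le2B$. By (4.6), its values at the queries are bounded by $2(\delta+\|f-\varphi\|)+BN^{-r-1}$. We apply (1.1) with rank $2k$ and use $\alpha(N)^\kappa\le CN$. The triangle inequality and the infimum over $\varphi$ then give (5.1). ∎

## 6 Computing an approximation

The fitting problem (4.6) is not convex in general. In the Tucker format it can be replaced by linear programs.

**Theorem 6.1** *Let $N\ge2$ and $f\in\mathcal T^r_k$ with $\|f\|_{(r)}\le1$. From the exact values $f(\hat x_1),\dots,f(\hat x_N)$ one can find a tensor product spline $\tilde f\in\mathcal T^r_k$ with $\|f-\tilde f\|\le CN^{-r}$ by solving at most $N^C$ linear programs, each with at most $N^C$ variables and constraints. Here $C=C(d,k,r)$.*

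**Proof:** We may assume that $N$ is large, since otherwise $\tilde f=0$ will do. Let $\mathcal S$ be the space of $C^{r-1}$ splines of degree $r$ with knots $i/N$. Let $\Gamma_1$ consist of $r+1$ interior points of each knot interval, dividing it into equal parts, and put $\Gamma:=\Gamma_1^d$. On tensor products of $\mathcal S$, both of our norms are equivalent, uniformly in $N$, to their discrete versions on this grid. Up to constants, bounds on them are therefore linear constraints.

A standard quasi-interpolant $S$ onto $\mathcal S$ is bounded in both norms, uniformly in $N$, and satisfies $\|u-Su\|\le CN^{-r}\|u\|_{(r)}$; see [6, Chapters 5 and 7]. Thus $f^0:=(S\otimes\dots\otimes S)f$ lies in $\mathcal T^r_k$, with $\|f^0\|_{(r)}\le C$ and $\|f-f^0\|\le CN^{-r}$. We alternate two steps.

*Step 1: reducing the error.* Let $\tilde f\in\mathcal T^r_k$ be given and put $e:=f-\tilde f$. Let $q:=(2k)^{d-1}$, and choose $n$ with $N/C\le p^n\le N$ such that $P_{2q}(n)$ has been queried. For each $q$-tuple of shapes of size at most $n$, minimize $\sum_a[h_a]_{s^a}$ subject to $\sum_ah_a=e$ on $P_{2q}(n)$.

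On each $s$-cell, $[\cdot]_s$ is the Lipschitz seminorm of a metric, and real Lipschitz functions extend from subsets with the same constant. So this is a linear program for the values of the $h_a$ on $P_{2q}(n)$ and on digit expansions of the points of $\Gamma$. For the best tuple, $h:=\sum_ah_a$ satisfies $\varepsilon_{2q,n}(e-h)\le2\varepsilon_{q,n}(e)$. By Lemma 5.5 and (5.5), the function $w:=\tilde f+h$ satisfies, for every $\theta>0$,
$$\|f-w\|_\Gamma\le\theta\|e\|+C(\theta,d,k,r)N^{-r}\|e\|_{(r)}.\tag{6.1}$$

*Step 2: restoring the rank.* Suppose that $\|f-w\|_\Gamma\le\eta$ for a known $\eta\ge N^{-r}$. Consider $\varphi\in U_1\otimes\dots\otimes U_d$, where $U_i\subset\mathcal S$ and $\dim U_i\le k$, such that
$$\|\varphi\|_{(r)}\le C,\qquad\|\varphi-w\|_\Gamma\le C\eta.\tag{6.2}$$
The unknown function $f^0$ is of this kind. We show that, after enlarging $C$, any one $U_i$ can be replaced by a space from a computable list, with the other spaces unchanged.

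The projections in the proof of Lemma 2.1 give $\varphi=\sum_{a\le k}u_a(x_i)v_a(x')$ with $\|u_a\|_{(r)}\le C$, $\|v_a\|_{(r)}\le1$ and $v_a\in\bigotimes_{j\ne i}U_j$. Maximizing an interpolation determinant gives points $z_1,\dots,z_k\in\Gamma_1^{d-1}$ such that
$$\|v\|_{\Gamma_1^{d-1}}\le k\max_b|v(z_b)|\qquad\text{for all }v\in\operatorname{span}\{v_a\}.\tag{6.3}$$
Choose $c_{ab}\in N^{-r}\mathbb Z\cap[-1,1]$ within $N^{-r}$ of $v_a(z_b)$. The constraints
$$\tilde u_a\in\mathcal S,\qquad\|\tilde u_a\|_{(r)}\le C,\qquad\Big\|\sum_ac_{ab}\tilde u_a-w(\cdot,z_b)\Big\|_{\Gamma_1}\le C\eta\quad(b\le k)$$
are satisfied by the $u_a$. For any solution, (6.3) shows that $\sum_a\tilde u_av_a$ again satisfies (6.2), with a larger constant. The constraints depend on $\varphi$ only through $(z_b)$ and $(c_{ab})$, for which there are at most $N^C$ possibilities. Our list contains the span of one solution for each feasible possibility.

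Applying this replacement for $i=1,\dots,d$, we see that some $d$-tuple of listed spaces admits a solution of (6.2). For each tuple, (6.2) is a linear program in the core coefficients. Comparing any solution $\varphi$ with $f^0$ gives
$$\|\varphi\|_{(r)}\le C_2,\qquad\|f-\varphi\|\le C_2\eta,\qquad C_2=C_2(d,k,r).$$

We start with $\tilde f=0$ and error bound $1$, and take $\theta=1/(2C_2)$ in (6.1). Each round turns an error bound $E$ into $E/2+CN^{-r}$. Hence $\lceil r\log_2N\rceil$ rounds suffice. ∎

## 7 Optimality of the algorithm

The order $N^{-r}$ cannot be improved, even for rank one and adaptive queries [2, §6]. Indeed, any $N$ points avoid an open slab of width $1/(N+1)$ in the variable $x_1$. This slab supports functions $\pm f\in\mathcal F^r(M)$ of norm $cN^{-r}$. We now show that the inverse Ackermann function in Theorem 5.1 is also necessary.

**Theorem 7.1** *Let $d\ge2$, $r\ge1$ and $M>0$. There is $c=c(r,M)>0$ such that, for every set $P\subset\Omega$ of at most $N$ points, there are $f_1,f_2\in\mathcal F^r(M)$ with*
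$$\|f_1-f_2\|_P\le N^{-r},\qquad\|f_1-f_2\|\ge c\,\alpha(N)N^{-r}.$$
*Consequently, if the data may carry errors of size $N^{-r}$, then every deterministic algorithm with $N$ queries, adaptive or not, has worst case error at least $\frac c2\alpha(N)N^{-r}$ on $\mathcal F^r_k(M)$ for $k\ge2$. For non-adaptive algorithms this also holds for $k=1$.*

The proof uses the following pigeonhole argument.

**Lemma 7.2** *Let $\mu$ be a measure on $\mathbb N$ of mass at most one, and let $h\ge0$ and $a_0\ge5$ be integers. There are integers $b_i\ge a_i$ and $a_{i+1}=b_i^3$, for $0\le i<h$, such that*
$$U:=64a_h\le A_{2h+2}(a_0),\qquad\mu((b_i,U])\le1/a_i\quad(0\le i<h).$$

**Proof:** For $h=0$ this follows from the formula for $A_2$. To pass from $h$ to $h+1$, put $x_0:=a_0$ and $x_{j+1}:=A_{2h+2}(x_j^3)$. One of the disjoint intervals $(x_j,x_{j+1}]$, $j<a_0$, has mass at most $1/a_0$. Take $b_0:=x_j$, and apply the case $h$ with initial value $b_0^3$. The resulting $U$ is at most $x_{j+1}$, so $\mu((b_0,U])\le1/a_0$. Since $x^3\le A_2(x)$, we also have
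$$U\le A_{2h+2}^{\circ2a_0}(a_0)\le A_{2h+3}(A_{2h+3}(a_0))\le A_{2h+4}(a_0).\qquad∎$$

**Proof of Theorem 7.1:** By projecting $P$ and taking the other factors equal to one, we may assume $d=2$. If $\alpha(N)\le10$, the slab example suffices. So let $h:=\lfloor(\alpha(N)-5)/2\rfloor\ge3$, and let $2^{n-1}<N\le2^n$.

For $0\le j\le n$, partition $\Omega$ into the dyadic cells of *type $j$*, which have width $2^{-j}$ and height $2^{j-n}$. The *load* of a cell is the number of points of $P$ in it. Let $2^n\mu_j(I)$ be the number of points of $P$ whose cell of type $j$ has load in $I$. We apply Lemma 7.2 to the average $\mu$ of the $\mu_j$, with $a_0=2047=A_3(1)$. Then $U\le A_{2h+3}(1)$, and therefore
$$U^2\le A_2(U)\le A_{2h+4}(1)<N.$$
Choose $L=2^T$ with $4a_h<L\le8a_h$. Then $8L\le U$, $T\le n/2$ and $h\le L$.

Put $\Pi_i:=\prod_{v<i}(b_v+3)$. The quotient $\Pi_i/a_i$ is at least halved when $i$ increases by one. Hence $\sum_i\Pi_i/a_i\le2/a_0$ and $\Pi_h\le a_h$. Averaging over $0\le j\le n-T$, we find $j$ with
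$$\sum_{i<h}\Pi_i\,(\mu_j+\mu_{j+T})((b_i,U])\le8/a_0.\tag{7.1}$$

Each dyadic rectangle of width $2^{-j}$ and height $2^{j+T-n}$ splits into $L$ *rows* of type $j$, and also into $L$ *columns* of type $j+T$. We keep the rectangles that contain at most $8L$ points of $P$. They make up at least $7/8$ of all these rectangles.

In each kept rectangle we form a graph on the rows and columns. We join adjacent rows, adjacent columns, and any row and column whose intersection contains a point of $P$. A vertex of load $v$ has at most $v+2$ neighbors, and all loads are at most $U$.

Call a vertex $\gamma_0$ *bad* if there is a walk $\gamma_0,\dots,\gamma_i$ with $i<h$, in which $\gamma_v$ has load at most $b_v$ for $v<i$, while $\gamma_i$ has load greater than $b_i$. The loads of the possible endpoints $\gamma_i$ sum to at most $2^n(\mu_j+\mu_{j+T})((b_i,U])$. Counting backwards from the endpoint, we see that the number of such walks of length $i$ is at most $\Pi_i$ times this sum. By (7.1), at most $8\cdot2^n/2047$ vertices are bad.

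At least $\frac7{16}2^n$ columns lie in the middle half of a kept rectangle. Hence one of them, say $\gamma_0$ in the rectangle $R$, is not bad. Every vertex at distance $i<h$ from $\gamma_0$ has load at most $b_i$. The ball of radius $h$ about $\gamma_0$ therefore has at most $\Pi_h<L/4$ vertices, and it misses some row $\gamma^*$ in the middle half of $R$.

Put $\omega(\gamma):=\max\{h-\operatorname{dist}(\gamma_0,\gamma),0\}$. Rescale $R$ to $[0,L]^2$, with coordinates $(\xi,\zeta)$. The values of $\omega$ on the columns and on the rows define two step functions with jumps of size at most one. We extend them by constants and convolve them with a fixed smooth probability density supported in $[-1,1]$. This gives functions $u(\xi)$ and $v(\zeta)$ with values in $[0,h]$ and with derivatives of orders $1,\dots,r$ bounded by $C(r)$. They differ from the step functions by at most one, so
$$|u-v|\le3\ \text{ on }P\cap R,\qquad u-v\ge h-2\ \text{ on }\gamma_0\cap\gamma^*.\tag{7.2}$$

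Fix a smooth function $\chi$ with values in $[0,1]$ that is supported in $(0,1)$ and equals one on $[\frac14,\frac34]$. On $R$ define
$$f_1:=c_*^22^{-nr}\chi(\xi/L)\chi(\zeta/L)\,u(\xi),\qquad f_2:=c_*^22^{-nr}\chi(\xi/L)\chi(\zeta/L)\,v(\zeta),$$
and extend both by zero. The side lengths $\ell_1,\ell_2$ of $R$ satisfy $\ell_1\ell_2/L=2^{-n}$. Thus $f_1$ is the product of
$$c_*(\ell_1/L)^r\chi(\xi/L)u(\xi)\qquad\text{and}\qquad c_*\ell_2^r\chi(\zeta/L).$$
Since $h\le L$, these factors and their $r$-th derivatives in the original variables are bounded by $C(r)c_*$. The same argument applies to $f_2$ with the variables exchanged. For small $c_*=c_*(r,M)$, both functions belong to $\mathcal F^r(M)$, and (7.2) gives the two stated inequalities.

A non-adaptive algorithm cannot distinguish $f_1$ from $f_2$ when errors of size $N^{-r}$ are allowed. For an adaptive algorithm, let $P$ be the set that it queries when every answer is zero. These answers are admissible for both functions $\pm(f_1-f_2)\in\mathcal F^r_2(M)$. ∎

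We close by noting what remains undetermined. For fixed $d\ge2$, $k\ge2$, $r$ and $M$, the optimal deterministic error on $\mathcal F^r_k(M)$ has exact order $N^{-r}$ for exact data. For data errors of size $N^{-r}$, it lies between constant multiples of $\alpha(N)N^{-r}$ and $\alpha(N)^\kappa N^{-r}$, and we do not know the correct power of $\alpha(N)$. We also do not know the best dependence of the constants on $k$. Exponential growth of the number of queries in $d$ is unavoidable for $M\ge2^rr!$, already at rank one [13].

## References

[1] N. Alon and B. Schieber, *Optimal preprocessing for answering on-line product queries*, Technical Report 71/87, Tel Aviv University (1987).

[2] M. Bachmayr, W. Dahmen, R. DeVore and L. Grasedyck, *Approximation of high-dimensional rank one tensors*, Constr. Approx. **39** (2014), 385–395.

[3] H.-J. Bungartz and M. Griebel, *Sparse grids*, Acta Numerica **13** (2004), 147–269.

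[4] T. Cormen, C. Leiserson, R. Rivest and C. Stein, Introduction to Algorithms, 3rd edition, MIT Press (2009).

[5] F. Dai and A. Prymak, *Sampling discretization of the uniform norm for hyperbolic-cross trigonometric polynomials*, arXiv:2610.07679 (2026).

[6] R. DeVore and G. G. Lorentz, Constructive Approximation, Springer (1993).

[7] J. Dick, *Walsh spaces containing smooth functions and quasi-Monte Carlo rules of arbitrary high order*, SIAM J. Numer. Anal. **46** (2008), 1519–1553.

[8] D. Dolev, C. Dwork, N. Pippenger and A. Wigderson, *Superconcentrators, generalizers and generalized connectors with limited depth*, Proc. 15th ACM Symposium on Theory of Computing (1983), 42–51.

[9] H. Faure, *Discrépance de suites associées à un système de numération (en dimension s)*, Acta Arith. **41** (1982), 337–351.

[10] W. Hackbusch, Tensor Spaces and Numerical Tensor Calculus, Springer (2012).

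[11] B. Käßemodel, K. Pozharska and T. Ullrich, *Smolyak is sharp in the uniform norm: Gelfand widths and best hyperbolic cross approximation of mixed Hölder–Zygmund spaces*, arXiv:2612.39499 (2026).

[12] D. Krieg and D. Rudolf, *Recovery algorithms for high-dimensional rank one tensors*, J. Approx. Theory **237** (2019), 17–29.

[13] E. Novak and D. Rudolf, *Tractability of the approximation of high-dimensional rank one tensors*, Constr. Approx. **43** (2016), 1–13.

[14] I. Oseledets and E. Tyrtyshnikov, *TT-cross approximation for multidimensional arrays*, Linear Algebra Appl. **432** (2010), 70–88.

[15] V. N. Temlyakov, *Universal discretization*, J. Complexity **47** (2018), 97–109.

[16] V. N. Temlyakov, *On universal sampling recovery in the uniform norm*, arXiv:2307.04017 (2023).
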